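# Adam Can Have Any Phase Diagram On A Fixed Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022) showed that, once the problem is fixed, Adam converges for $\beta_2$ close to 1 and may diverge for small $\beta_2$. This is usually read as a phase transition: one critical curve in the $(\beta_1,\beta_2)$ plane separates the two behaviors, and raising $\beta_2$ never destroys convergence. We prove that a fixed problem need not have any such structure. Let $U$ be any open set of hyperparameters that stays away from the lines $\beta_1=1$, $\beta_2=0$ and $\beta_2=1$. We construct a smooth finite sum in seven variables, with a single critical point and the strong growth condition, on which Adam diverges to infinity throughout $U$ and converges everywhere outside its closure. The number of mini-batches and all problem constants depend only on the distance from $U$ to those lines. Hence a single function class contains phase diagrams with islands, holes and infinitely many transitions. A second theorem gives the same pictures with convex components. A third shows that, in the region $\beta_1<\sqrt{\beta_2}$, any picture can be approximated just by splitting $f(x)=x^2/2$ into mini-batches.

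## 1 Introduction

Adam (Kingma and Ba, 2015) is the standard method for training problems of the form

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=0}^{n-1}f_i(x),$$

where $f_i$ is the loss on the $i$-th mini-batch. Its behavior depends on two momentum parameters $\beta=(\beta_1,\beta_2)$. Reddi et al. (2018) showed that Adam can fail when the problem is chosen after $\beta$. Zhang et al. (2022) observed that users choose in the opposite order. They fixed a function class and found a convergent region at large $\beta_2$ and a divergent region at small $\beta_2$. Their tuning advice (Appendix C of that paper) includes the following rule.

> *If Adam converges on a problem, then it still converges after $\beta_2$ is increased or $\beta_1$ is decreased.*

Such a rule would be valuable, because each training run would settle a whole part of the search space. It also agrees with their experiments, which show two regions and one boundary. However, it does not follow from their theorems. Those theorems describe the worst case over a class, while a user has one problem. Below the worst-case threshold, they leave the behavior of that problem open. This leads to our question:

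> *Which phase diagrams can Adam have on a fixed problem?*

We show that essentially all of them occur.

- **Exact pictures in one function class.** For each $\gamma<1$, one function class satisfying the strong growth condition realizes every nonempty open subset of $[0,\gamma]\times[1-\gamma,\gamma]$ as a divergence region (Theorem 3.1). Outside the closure of that set, the last iterate converges at rate $\mathcal O(\log t/\sqrt t)$.
- **Convex components.** The same pictures occur with convex components and bounded gradients. Here the alternatives are convergence to a point near the minimizer and divergence to infinity. Both hold almost surely, for every initial point and initial stepsize (Theorem 3.2).
- **The simplest objective.** For any two disjoint compact subsets of $\{\beta_1<\sqrt{\beta_2}<1\}$, some splitting of $x^2/2$ makes Adam converge on the first and diverge on the second (Theorem 3.3).
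- **Consequences for tuning.** The rule above is false. In fact, no finite list of trials inside the rectangle determines the outcome at another pair inside it (Corollary 4.1). In the region $\beta_1<\sqrt{\beta_2}$, away from its two corners, the large-$\beta_2$ theorem of Zhang et al. is the only restriction on a phase diagram (Corollary 4.2).

For example, there is a problem on which Adam diverges within distance $10^{-6}$ of the default pair $(0.9,0.999)$ and converges at every pair farther away with $\beta_2>0$.

## 2 Preliminaries

### 2.1 Review of Adam

We use Algorithm 1 of Zhang et al. (2022), written with one time index. As in their main proof, the stability constant is $\epsilon=0$. Operations on vectors, including the product $\circ$, are coordinatewise.

**Algorithm 1 (Adam).** Set $m_{-1}=\nabla f(x_0)$ and $v_{-1}=\max_i\nabla f_i(x_0)\circ\nabla f_i(x_0)$. For $t\ge0$, let $g_t=\nabla f_{\tau_t}(x_t)$ and

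$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\circ g_t,$$

$$x_{t+1}=x_t-\eta_t\frac{m_t}{\sqrt{v_t}},\qquad \eta_t=\frac{\eta}{\sqrt{n(1+\lfloor t/n\rfloor)}}.$$

In each epoch of $n$ steps, the indices $\tau_t$ form an independent uniform permutation. Theorems 3.1–3.3 also hold, with the same proofs, for sampling with replacement.

We call $x_0$ *admissible* if $v_{-1}$ has no zero entry, and we consider only problems that have such a point. For $\gamma\in(1/2,1)$, put

$$\mathcal S=[0,1)\times(0,1),\qquad \mathcal T=\{\beta\in\mathcal S:\beta_1<\sqrt{\beta_2}\},\qquad K_\gamma=[0,\gamma]\times[1-\gamma,\gamma].$$

"Open" means open in $\mathcal S$, so RMSProp ($\beta_1=0$) is included.

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^*$.

**Assumption 2.2.** $\sum_i\|\nabla f_i(x)\|^2\le D_1\|\nabla f(x)\|^2+D_0$ for all $x$.

These assumptions define the class $\mathcal F^{n,f^*}_{L,D_0,D_1}(\mathbb R^d)$. The case $D_0=0$ is the strong growth condition. For that case we use the following terms.

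**Definition 2.3.** Adam *converges at* $\beta$ if, for every admissible $x_0$ and every $\eta>0$, almost surely $\|\nabla f(x_t)\|=\mathcal O(\log t/\sqrt t)$. Adam *diverges at* $\beta$ if, for every admissible $x_0$,

$$\lim_{\eta\to0}\ \mathbb P\Big(\inf_{t\ge0}\frac{\|\nabla f(x_t)\|}{\sqrt{t+1}}>0\Big)=1.$$

Thus divergence cannot be cured by taking a small stepsize, whatever the initial point.

### 2.2 Related Works

Shi et al. (2021) proved convergence of RMSProp for large $\beta_2$ and proposed a critical threshold. Zhang et al. (2022) extended this picture to Adam, and Zhang et al. (2026) added sampling with replacement. These are the closest works to ours. Further counterexamples are due to Wang and Klabjan (2022), Toint (2023), and Heilman and Mohanty (2026). They exhibit failure for given hyperparameters, but do not prescribe where one problem succeeds and where it fails.

Bai et al. (2026) and Tang et al. (2026) study stability diagrams of Adam on particular losses and models. Sohl-Dickstein (2024) observed fractal boundaries numerically when varying the learning rates of gradient descent. Our stepsizes tend to zero, and our diagrams come from the average update.

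That average update is the *Adam vector field* of Dereich and Jentzen (2024), adapted here to shuffling. Dereich et al. (2025) showed that its zero can miss the minimizer when the data are asymmetric. We pass from the field to the iterates by the usual averaging method of stochastic approximation (Benveniste et al., 1990). Our theorems are similar in spirit to the construction of arbitrary GMRES residual curves (Greenbaum et al., 1996) and arbitrary generalization curves (Chen et al., 2021). We know of no earlier result of this kind for the momentum parameters.

### 2.3 The Importance and Difficulties of Fixing the Function Class

The objection of Zhang et al. to the example of Reddi et al. is that its function class changes with $\beta$. A similar objection would apply if finer pictures needed larger $n$, $d$ or $D_1$. In Theorems 3.1 and 3.2 we therefore choose the class first, then the picture and the problem, and $\beta$ last.

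This makes the construction harder. The problem has no access to $\beta$. The average update depends analytically on $\beta$, while the boundary of $U$ can be arbitrarily rough. Finally, we ask for the same outcome from every admissible initial point, so we cannot send different $\beta$ into different basins.

## 3 Main Results

### 3.1 Exact Phase Diagrams in One Function Class

**Theorem 3.1.** *For every $\gamma\in(1/2,1)$ there are $n,L,D_1$ with the following property. For every nonempty open $U\subset K_\gamma$, there is a problem in $\mathcal F^{n,0}_{L,0,D_1}(\mathbb R^7)$ such that:*

1. *$f(x)\asymp\|x\|^2$ and $\|\nabla f(x)\|\asymp\|x\|$, with constants depending only on $\gamma$, and every point with nonzero coordinates is admissible;*
2. *Adam diverges at every $\beta\in U$;*
3. *Adam converges at every $\beta\in\mathcal S\setminus\overline U$.*

**Remark 1: the landscape.** By part 1, the origin is the only critical point and $f$ satisfies the Polyak–Łojasiewicz inequality, although it need not be convex. In part 2 the iterates, function values and gradients all tend to infinity.

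**Remark 2: the range of $\beta$.** Part 3 includes pairs outside $K_\gamma$ and pairs with $\beta_1\ge\sqrt{\beta_2}$. Only the boundary of $U$ is left undecided. Taking $U$ to be a sequence of disjoint shrinking discs gives infinitely many transitions along one vertical line.

**Remark 3: the constants.** They do not depend on the shape of $U$. They come from a compactness argument, and we do not estimate them.

When $D_0>0$, convergence is expected only to a neighborhood of the minimizer. In this setting the components can be convex, and no small stepsize is needed.

**Theorem 3.2.** *For every $\gamma\in(1/2,1)$ and $\delta>0$ there are $n,L,D_0$ with the following property. For every nonempty open $U\subset K_\gamma$, there is a problem in $\mathcal F^{n,0}_{L,D_0,0}(\mathbb R^7)$ with convex components and unique minimizer $0$ such that, for every $x_0$ and $\eta>0$, almost surely:*

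1. *$f(x_t)\to\infty$ if $\beta\in U$;*
2. *$x_t$ converges to a point of norm at most $\delta$ if $\beta\in\mathcal S\setminus\overline U$.*

### 3.2 Phase Diagrams of $x^2/2$

The preceding theorems store the picture in the objective. If we let $n$ grow, the mini-batches alone can store it.

**Theorem 3.3.** *Let $K_+,K_-\subset\mathcal T$ be disjoint compact sets. There are nonzero numbers $u_0,\dots,u_{n-1}$ with sum 1 such that, for*

$$f_i(x)=u_ix^2/2,\qquad f(x)=x^2/2,\qquad x\in\mathbb R,$$

*Adam converges at every $\beta\in K_+$ and diverges at every $\beta\in K_-$.*

As in the divergence example of Zhang et al., this objective is convex and one-dimensional, while some of its components are concave.

## 4 Reconciling Our Results with Zhang et al. (2022)

Our results contradict none of their theorems. The difference lies in what is held fixed while $\beta$ varies.

**Case I: only the function class is fixed.** A pair is safe if Adam converges on every member of the class. Their Corollary 3.2, with its stated condition on $\beta_2$, gives the following.

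> **(Z)** For each class with $D_0=0$ and each $\gamma<1$, there is $\gamma'<1$ such that $\inf_t\mathbb E\|\nabla f(x_t)\|=0$ for every member of the class, whenever $\beta_1\le\gamma$ and $\gamma'\le\beta_2<1$.

**Case II: the problem is fixed.** This is the situation in a hyperparameter search. Theorem 3.1 shows that trials can have completely unrelated outcomes.

**Corollary 4.1.** *Label finitely many interior points of $K_\gamma$ arbitrarily as "converges" or "diverges". Some problem in the class of Theorem 3.1 has exactly these outcomes.*

*Proof.* Choose $U$ to be a nonempty finite union of small discs that contains the points labeled "diverges" and whose closure misses the others. ∎

Taking $\beta_2$ beyond the threshold in (Z) therefore remains sound advice. An increase that stops short of that threshold can destroy convergence. Combining the two cases gives a characterization.

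**Corollary 4.2.** *Let $U\subset\mathcal T$ be nonempty and open, and suppose its closure $\overline U$ in the plane contains neither $(0,0)$ nor $(1,1)$. The following are equivalent:*

1. *On some problem satisfying Assumptions 2.1 and 2.2 with $D_0=0$, Adam diverges on $U$ and converges on $\mathcal S\setminus\overline U$.*
2. *$\overline U$ does not meet the line $\beta_2=1$.*

*Proof.* Under statement 2, $\overline U$ is a compact subset of $\mathcal S$, so Theorem 3.1 applies. Conversely, divergence gives $\inf_t\mathbb E\|\nabla f(x_t)\|>0$ for small $\eta$. By (Z), $U$ then cannot accumulate at a point $(\beta_1,1)$ with $\beta_1<1$. ∎

This corollary is our only use of (Z).

## 5 Proof Ideas for the Exact Results

**Issue I: the problem cannot see $\beta$.** We need Adam itself to reveal its hyperparameters.

**Solution to Issue I.** We add large gradient noise that sums to zero. Most mini-batches have noise of one magnitude, and seven pairs have magnitudes chosen from a short list. Adam responds to small signals in these pairs with relative weights $p_1(\beta),\dots,p_7(\beta)$, which sum to 1. We prove that these weights determine $\beta$. In coordinate $l$ we attach the objective to the $l$-th magnitude. Adam then descends a tilted objective, with tilt

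$$\theta_l(\beta)\approx7-1/p_l(\beta).$$

**Issue II: a tilt only detects convex sets.** The tilts for which an objective stays bounded below form a convex set, while $U$ is arbitrary.

**Solution to Issue II.** The reciprocals place $\theta(\beta)$ near the strictly convex surface $\sum_l1/(7-\theta_l)=1$. On such a surface, any point can be cut off without touching the others. This is the familiar reason that convex sets have infinite VC dimension. We show that the exact tilts keep this property. We then build a convex body $B$ that excludes $\theta(\beta)$ for $\beta\in U$ and contains it in its interior for $\beta\notin\overline U$. The objective in Theorem 3.1 is

$$f(x)=\max_{z\in B}\sum_lz_lx_l^2.$$

Cutting with balls of bounded radius keeps $f$ uniformly smooth, however rough $U$ is.

## 6 Conclusions

On a fixed problem, Adam's convergent and divergent regions can have essentially any shape. A rule that infers the outcome at one pair $(\beta_1,\beta_2)$ from trials at other pairs must therefore use more than smoothness, a growth condition or convexity.

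Our problems are constructed for this purpose and use $\epsilon=0$. We do not claim that typical networks behave this way. It remains open which property of neural network training produces the simple diagrams seen in experiments.

## References

- Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu, Y. Zhang (2026). Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581.
- A. Benveniste, M. Métivier, P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.
- L. Chen, Y. Min, M. Belkin, A. Karbasi (2021). Multiple descent: Design your own generalization curve. NeurIPS.
- S. Dereich, A. Jentzen (2024). Convergence rates for the Adam optimizer. arXiv:2407.21078.
- S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger (2025). Adam symmetry theorem. arXiv:2511.06675.
- A. Greenbaum, V. Pták, Z. Strakoš (1996). Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.* 17.
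- S. Heilman, S. Mohanty (2026). On the convergence of Adam, revisited. arXiv:2607.03519.
- D. Kingma, J. Ba (2015). Adam: A method for stochastic optimization. ICLR.
- C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics.*
- S. Reddi, S. Kale, S. Kumar (2018). On the convergence of Adam and beyond. ICLR.
- N. Shi, D. Li, M. Hong, R. Sun (2021). RMSprop converges with proper hyper-parameter. ICLR.
- J. Sohl-Dickstein (2024). The boundary of neural network trainability is fractal. arXiv:2402.06184.
- G. Tang, H. Chen, Z. Liu (2026). Beyond quadratic loss: The stability phase diagram of Adam. arXiv:2609.18314.
- Ph. Toint (2023). Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. arXiv:2308.00720.
- J.-P. Vial (1982). Strong convexity of sets and functions. *J. Math. Econom.* 9.
- R. Wang, D. Klabjan (2022). Divergence results and convergence of a variance reduced version of ADAM. arXiv:2210.05607.
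- Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo (2022). Adam can converge without any modification on update rules. NeurIPS.
- Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun (2026). Adam converges without any modification on update rules. arXiv:2603.02092.

## Appendix Organization

- Appendix A reduces the behavior of Adam to its average update.
- Appendix B constructs the noise and the tilt $\theta$.
- Appendix C proves Theorems 3.1 and 3.2.
- Appendix D proves Theorem 3.3, using only Appendix A.

## A Notations and Useful Lemmas

Put $a_j=(1-\beta_1)\beta_1^j$ and $b_j=(1-\beta_2)\beta_2^j$ for $j\ge0$, with $0^0=1$. Extend $(\tau_t)$ to negative times by independent epochs, and let $t^*$ be independent and uniform on $\{0,\dots,n-1\}$. For $u\in(\mathbb R\setminus\{0\})^n$, set $X_j=u_{\tau_{t^*-j}}$ and define the average update

$$\Phi_\beta(u)=\mathbb E\,\frac{\sum_ja_jX_j}{(\sum_jb_jX_j^2)^{1/2}}.\tag{1}$$

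It is odd in $u$, and invariant under positive scaling and under permutations of the entries.

Our problems have one of two forms.

- **Type L:** $\partial_lf_i(x)=u_{il}(x)$, with $u_{il}$ Lipschitz.
- **Type H:** $\partial_lf_i(x)=x_lu_{il}(x)$ for $x\ne0$, with $u_{il}$ positively homogeneous of degree zero and Lipschitz on the unit sphere.

In both types, $|u_{il}|$ is bounded above and away from zero. Fix $\beta\in\mathcal S$ and write $\Phi_l(x)=\Phi_\beta((u_{il}(x))_i)$. In this appendix, positive constants $c,C$ may depend on the problem and $\beta$, but not on $\eta$ or the admissible point $x_0$.

**Lemma A.1.** *We have $\|m_t/\sqrt{v_t}\|\le C$ for all $t$.*

*Proof.* This is clear for type L. For type H, fix a coordinate and omit its index. Let $e_t=|m_t|/\sqrt{v_t}$ and $E_t=\max_{0\le s\le t}e_s$. We have $e_{-1}\le n$, and the recursions give

$$e_t\le\beta_2^{-1/2}e_{t-1}+(1-\beta_2)^{-1/2}.\tag{2}$$

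Since $\eta_{t-j}\le\sqrt{j+1}\,\eta_t$, we have $|x_{t-j}|\le|x_t|+j^{3/2}\eta_{t-1}E_{t-1}$. Hence, for $t\ge1$,

$$|m_t|\le C\sum_{j=0}^t\beta_1^j|x_{t-j}|\le C|x_t|+C\eta_{t-1}E_{t-1}.$$

The last two gradients give

$$\sqrt{v_t}\ge c(|x_t|+|x_{t-1}|)\ge c\max\{|x_t|,\eta_{t-1}e_{t-1}\}.$$

Thus $e_t\le C+CE_{t-1}/e_{t-1}$ when $e_{t-1}>0$. Use this bound if $e_{t-1}>\sqrt{E_{t-1}}$, and use (2) otherwise. In both cases $e_t\le C(1+\sqrt{E_{t-1}})$, so $E_t$ is bounded by induction. ∎

Divide time into consecutive blocks, where block $k\ge1$ has $\lceil\ell\log(k+1)\rceil$ epochs. Let $t_k$ be its starting time, $x^k=x_{t_k}$, and $h_k$ the sum of its stepsizes. For fixed $\ell$,

$$t_{k+1}\asymp k\log(k+1),\qquad h_k\asymp\eta H_k,\qquad H_k:=\sqrt{\log(k+1)/k}.$$

Call coordinate $l$ *regular* in block $k$ if $|x^k_l|\ge Mh_k$ (type H) or $h_k\le1/M$ (type L). Let $s_l=\operatorname{sign}(x_l^k)$ for type H and $s_l=1$ for type L.

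**Lemma A.2.** *For every $\xi>0$ there are $\ell,M\ge1$, independent of $\eta$ and $x_0$, and events $\mathcal E_k$ with $\sum_{k\ge2}\mathbb P(\mathcal E_k^c)\le\xi$, such that on $\mathcal E_k$ every regular coordinate satisfies*

$$|x_l^{k+1}-x_l^k+h_ks_l\Phi_l(x^k)|\le\xi h_k.\tag{3}$$

*In particular, almost surely $\mathcal E_k$ holds for all large $k$.*

*Proof.* For $t\ge t_k+J$ in block $k$, let $Y_t$ be the ratio in (1) with $X_j=u_{\tau_{t-j},l}(x^k)$ and both sums truncated at $j=J$. Its denominator is bounded away from zero.

Consider a regular coordinate of type H. By Lemma A.1,

$$g_{t-j,l}/x_l^k=u_{\tau_{t-j},l}(x^k)+\mathcal O(1/M)\qquad(j\le J),$$

and $|x_{t-j,l}/x_l^k|\le C(j+1)^{3/2}$ for all $j\le t$. So the lags beyond $J$ and the initial values contribute $o_J(1)$ to $m_{t,l}/x_l^k$ and to $v_{t,l}/(x_l^k)^2$. For type L the same holds without dividing by $x_l^k$. Choose $J$ and $M$ so that

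$$|m_{t,l}/\sqrt{v_{t,l}}-s_lY_t|\le\xi/4,$$

and so that truncation changes (1) by at most $\xi/4$.

Condition on the history before $t_k$, and let $Z=\sum_t\eta_tY_t$. Each epoch starting at or after $t_k+J$ contributes to $\mathbb EZ$ its total stepsize times the truncated version of $\Phi_l(x^k)$. For $k\ge2$, the stepsizes in a block differ by a factor of at most $\sqrt3$. So the first $J+n$ steps cause an error of at most $\xi h_k/4$ when $\ell$ is large.

Changing one epoch changes $Z$ by at most $C(J+n)\eta_{t_k}$. The bounded differences inequality (McDiarmid, 1989) gives

$$\mathbb P(|Z-\mathbb EZ|>\xi h_k/4)\le2(k+1)^{-c\xi^2\ell/(J+n)^2}.$$

Sum over $l$ and $k$, and take $\ell$ large. The last claim follows from the Borel–Cantelli lemma. ∎

**Lemma A.3.** *Consider a problem of type H.*

*(a) Let $Q$ be homogeneous of degree two with Lipschitz gradient and $Q(x)\ge c\|x\|^2$. Suppose $\partial_lQ(x)=x_lq_l(x)$, where $q_l$ is bounded and $q_l\Phi_l\ge cq_l^2$. Then almost surely $\|x_t\|=\mathcal O(\log t/\sqrt t)$.*

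*(b) Suppose there are $\omega_l>0$ such that, for all $x\ne0$,*

$$\sum_l\omega_l\Phi_l(x)\le-c,\qquad\text{and}\qquad\Phi_l(x)\le-c\ \text{ whenever }|x_l|\le\|x\|/10.$$

*Then $\mathbb P(\inf_t\|x_t\|/\sqrt{t+1}>0)\to1$ as $\eta\to0$.*

*Proof.* (a) Euler's identity gives $2Q=\sum_lx_l^2q_l$. By Cauchy–Schwarz,

$$\sum_l|x_l|q_l^2\ge4Q^2/\|x\|^3\ge c\|x\|.$$

Apply the descent lemma over one block, using (3) for regular coordinates. The other coordinates have $|x_l^k|<Mh_k$ and contribute at most $CMh_k^2$. Almost surely, for large $k$,

$$Q(x^{k+1})\le Q(x^k)-(c-C\xi)h_k\|x^k\|+CMh_k^2.$$

Fix a small $\xi$ and put $W_k=\sqrt{Q(x^k)}$. If $\|x^k\|/h_k$ exceeds a large constant, then $W_{k+1}\le W_k-ch_k$. Otherwise Lemma A.1 gives $W_{k+1}\le Ch_k$.

Choose $C'$ with $Ch_k\le C'\eta H_{k+1}$, and put $W_k'=W_k-C'\eta H_k$. Since $H_k-H_{k+1}=o(H_k)$, eventually

$$W'_{k+1}\le\max\{W'_k-ch_k/2,\ 0\}.$$

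As $\sum h_k=\infty$, eventually $W'_k\le0$. Lemma A.1 extends the bound $\mathcal O(H_k)=\mathcal O(\log t/\sqrt t)$ to all times in block $k$.

(b) Scale $\omega$ so that $V(x)=\sum_l\omega_l|x_l|\le\|x\|/20$, and put

$$W(x)=\min\{V(x),|x_1|,\dots,|x_d|\}.$$

Then $W(x_0)>0$. Fix a small $\xi$. Suppose that $\mathcal E_k$ holds and $W(x^k)\ge M'h_k$, where $M'\ge M$ is a large constant. All coordinates are then regular and keep their signs during the block.

By (3), $V$ grows by at least $ch_k$, and so does every $|x_l|$ with $|x_l^k|\le\|x^k\|/10$. Every other $|x_l|$ starts above $2W(x^k)$ and ends above $W(x^k)+h_k$. Thus $W(x^{k+1})\ge W(x^k)+ch_k$.

For small $\eta$, we have $M'\sup_kh_k\le W(x_0)/2$, and $W$ varies by at most $W(x_0)/4$ within any block. Induction on the event $\bigcap_{k\ge2}\mathcal E_k$ gives $\inf_tW(x_t)/\sqrt{t+1}>0$. This event has probability at least $1-\xi$, and $\xi$ is arbitrarily small. ∎

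## B Encoding the Hyperparameters

Let $\mathcal S^+=[0,1)\times(0,1]$, let $\mathbf 1$ be the all-ones vector in $\mathbb R^7$, and let $\nu_0=\mathbf 1/\sqrt7$. For a matrix $A\in\mathbb R^{n\times7}$, let $u^l(z)$ be its $l$-th column with $z$ added to the first two entries. Put

$$\psi_l(z;\beta)=\tfrac{n^2}{2}\Phi_\beta(u^l(z)).$$

**Proposition B.1.** *For each $\gamma$ there are $R\ge10^4$, an integer $n$, a matrix $A$ with zero column sums, and a map $\theta:\mathcal S^+\to\mathbb R^7$ with $\|\theta\|\le1$ and $\theta(\beta_1,1)=0$, such that the following hold for $|z|\le2R$.*

1. *The entries of $u^l(z)$ have modulus in $[n/2,2n]$. For $\beta\in\mathcal S$, we have $\psi_l(\theta_l(\beta);\beta)=0$ and $\min_z\partial_z\psi_l(z;\beta)>0$.*

2. *For $\beta\in K_\gamma$ there is a unit vector $\nu(\beta)$ within $10^{-4}$ of $\nu_0$ such that $o(\beta)=\theta(\beta)-R\nu(\beta)$ satisfies*

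$$\|\theta(\beta')-o(\beta)\|^2\le R^2-2\|\beta-\beta'\|^2\qquad(\beta'\in\mathcal S^+).\tag{4}$$

3. *For $\beta\in K_\gamma$, writing $\theta_l=\theta_l(\beta)$,*

$$\frac{\psi_l(z;\beta)}{\partial_z\psi_l(\theta_l;\beta)}\le z-\theta_l+\frac{(z-\theta_l)^2}{2R}.\tag{5}$$

Fix $\gamma'\in(\gamma,1)$. We say that maps on $\mathcal S^+$ *converge well* if they converge uniformly on $\mathcal S^+$ and in $C^2(K_{\gamma'})$. If $F_m\to0$ well, then

$$\|F_m(\beta)-F_m(\beta')\|=o(1)\|\beta-\beta'\|\quad\text{uniformly for }\beta\in K_\gamma,\ \beta'\in\mathcal S^+.\tag{6}$$

For $\beta'\in K_{\gamma'}$ this is the mean value inequality. For other $\beta'$, it holds because $\|\beta-\beta'\|\ge\gamma'-\gamma$.

### B.1 Seven weights determine $\beta$

For a small $\zeta>0$ and $k=1,\dots,7$, define

$$N(y)=\sum_ja_j(1-b_j)(1+yb_j)^{-3/2},\qquad N_k=N((k-1)\zeta),\qquad p_k=\frac{N_k}{\sum_lN_l}.$$

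Put $\kappa=N(0)>0$. Uniformly on $\mathcal S^+$, we have $N_k=\kappa(1+\mathcal O(\zeta))$ and $p_k=1/7+\mathcal O(\zeta)$.

**Lemma B.2.** *For every sufficiently small $\zeta$ there is $c>0$ such that $\|p(\beta)-p(\beta')\|\ge c\|\beta-\beta'\|$ for all $\beta\in K_\gamma$ and $\beta'\in\mathcal S^+$.*

*Proof.* Let $\pi=\kappa^{-1}\sum_ja_j(1-b_j)\delta_{b_j}$, a probability measure on $[0,1]$. Let $M=(M_0,\dots,M_6)$ be its moments. We first prove the inequality with $M$ in place of $p$. On $\mathcal S$, put

$$T_k=\sum_ja_jb_j^k=\frac{(1-\beta_1)(1-\beta_2)^k}{1-\beta_1\beta_2^k}.$$

Then $\kappa=1-T_1$ and $M_0+\dots+M_{k-1}=(1-T_k)/\kappa$.

*Step 1: $M$ is injective on $\mathcal S$.* Suppose $M(\beta)=M(\beta')$. With $\rho=\kappa/\kappa'$, the sequence $1-T_k-\rho(1-T_k')$ vanishes for $k=0,\dots,7$. Multiply it by $(1-\beta_1\beta_2^k)(1-\beta_1'\beta_2'^k)$. The result is a combination of at most eight geometric sequences, so it obeys a monic linear recurrence of order eight. It therefore vanishes for all $k$.

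Letting $k\to\infty$ gives $\rho=1$, so $T_k=T_k'$ for all $k$. Since $T_k\sim(1-\beta_1)(1-\beta_2)^k$, we get $\beta=\beta'$.

*Step 2: the derivative of $M$ is injective.* Suppose it vanishes in a direction $\dot\beta$. Then $\dot T_k=\rho(1-T_k)$ for $k=0,\dots,7$ and some $\rho$. After multiplication by $(1-\beta_1\beta_2^k)^2$, the difference of the two sides is a combination of

$$1,\quad\beta_2^k,\quad\beta_2^{2k},\quad b_0^k,\quad kb_0^k,\quad b_1^k,\quad kb_1^k.$$

Again it vanishes for all $k$, and $k\to\infty$ gives $\rho=0$. Now

$$0=\frac{\dot T_k}{T_k}=-\frac{\dot\beta_1}{1-\beta_1}-\frac{k\dot\beta_2}{1-\beta_2}+o(1)$$

forces $\dot\beta=0$.

*Step 3: the edges.* We have $b_j(1-b_j)\le\beta_2$ and $T_1\le1-\max(\beta_1,\beta_2)$. Since $M_1\le T_1/\kappa$,

$$M_1-M_2=\int b(1-b)\,d\pi\le\min\Big\{\beta_2,\ \frac1{\max(\beta_1,\beta_2)}-1\Big\}.$$

The left side is bounded away from zero on $K_\gamma$. So if $M(\beta')$ is close to $M(K_\gamma)$, then $\beta'$ lies in a fixed compact subset of $\mathcal S$. Steps 1 and 2 and compactness now give $\|M(\beta)-M(\beta')\|\ge c\|\beta-\beta'\|$.

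*Step 4: from $M$ to $p$.* We have $N(y)/\kappa=\int(1+yb)^{-3/2}d\pi$. For $k\le6$, take its $k$-th forward difference quotient at $0$ with step $\zeta$. As $\zeta\to0$, this converges well to a fixed nonzero multiple of $M_k$. By (6), the vector of these quotients satisfies the same kind of lower bound for small $\zeta$. For fixed $\zeta$, that vector is linear in $(p_k/p_1)_k$, so it is a Lipschitz function of $p$. ∎

Define $\bar\theta_l=7-1/p_l$ and $\bar\nu=p\circ p$. Fix $\zeta\le1/100$ so small that Lemma B.2 holds, $\|\bar\theta\|\le1/2$, and $\bar\nu/\|\bar\nu\|$ is within $10^{-5}$ of $\nu_0$. Write $p=p(\beta)$ and $p'=p(\beta')$. Both vectors sum to 1, so

$$\langle\bar\nu(\beta),\bar\theta(\beta)-\bar\theta(\beta')\rangle=\sum_l\frac{p_l^2}{p_l'}-1=\sum_l\frac{(p_l-p_l')^2}{p_l'}\ge c\|\beta-\beta'\|^2\tag{7}$$

for $\beta\in K_\gamma$ and $\beta'\in\mathcal S^+$.

### B.2 Noise that produces these weights

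Let $r_k=\sqrt{1+(k-1)\zeta}$, and let $n\ge16$ be even. For $s\in[-1/4,1/4]^7$, let $u(s)$ consist of the seven pairs $s_k\pm r_k$ and $(n-14)/2$ copies each of $+1$ and $-1$. Put $\Psi_n(s;\beta)=\frac n2\Phi_\beta(u(s))$. By symmetry, $\Psi_n(0;\beta)=0$.

**Lemma B.3.** *With an absolute implied constant, for all $\beta\in\mathcal S$,*

$$\partial_{s_k}\Psi_n(s;\beta)=N_k+\mathcal O\big(\kappa(\|s\|+1/n)\big).\tag{8}$$

*Moreover, on $[-1/4,1/4]^7\times K_{\gamma'}$, the functions $\Psi_n$ converge with all derivatives as $n\to\infty$.*

*Proof.* Let $I_j^k$ indicate that $X_j$ is drawn from pair $k$, and let $I_j=\sum_kI_j^k$. Under either sampling scheme, $\mathbb E[I_iI_j]\le196/n^2$ for $i\ne j$. Put $v=\sum_ib_iX_i^2$ and $v^{(j)}=v-b_jX_j^2$.

Exchanging the copies of $+1$ with the copies of $-1$ preserves $v$ and the law of the indices. Hence

$$\Phi_\beta(u(s))=\sum_ja_j\,\mathbb E[I_jX_jv^{-1/2}].\tag{9}$$

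The derivative of (9) in $s_k$ is

$$\sum_ja_j\,\mathbb E[I_j^kv^{(j)}v^{-3/2}]-\sum_j\sum_{i\ne j}a_jb_i\,\mathbb E[I_jI_i^kX_jX_iv^{-3/2}].$$

All $|X_j|$ lie in $[1/2,2]$, and $\sum_j\sum_{i\ne j}a_jb_i=\kappa$. So the second term is $\mathcal O(\kappa/n^2)$. Also,

$$|v^{(j)}-(1-b_j)|\le3\sum_{i\ne j}b_iI_i.$$

Replacing $v^{(j)}$ by $1-b_j$ in the first term, including inside $v$, therefore costs $\mathcal O(\kappa/n^2)$. What remains is

$$\frac1n\sum_\pm N\big((s_k\pm r_k)^2-1\big)=\frac2n\big(N_k+\mathcal O(\kappa\|s\|)\big).$$

This proves (8).

For the second claim, consider a small complex neighborhood of the stated compact set, independent of $n$. On it, $\sum|a_j|$ and $\sum|b_j|$ are bounded, and $\operatorname{Re}v\ge1/8$ for every index sequence. So (9) is holomorphic there. The same replacement gives

$$\Psi_n(s;\beta)=\frac12\sum_{k,\pm}\sum_j\frac{a_j(s_k\pm r_k)}{\sqrt{1-b_j+b_j(s_k\pm r_k)^2}}+\mathcal O(1/n)$$

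uniformly on that neighborhood. Cauchy's estimates finish the proof. ∎

### B.3 Proof of Proposition B.1

Let the $l$-th column of $A$ list, in order:

- the two numbers $-6\pm nr_l$;
- the twelve numbers $1\pm nr_k$ with $k\ne l$;
- $(n-14)/2$ copies each of $n$ and $-n$.

Each column sums to zero. Put $w=\mathbf 1+(z-7)e_l$. Then $u^l(z)$ is a permutation of $n\,u(w/n)$, so

$$\psi_l(z;\beta)=n\Psi_n(w/n;\beta)=\int_0^1\langle\nabla_s\Psi_n(\lambda w/n;\beta),w\rangle\,d\lambda.$$

By (8), on each fixed bounded interval of $z$ and uniformly in $\beta\in\mathcal S$,

$$\psi_l=N_l\big(z-\bar\theta_l+\mathcal O(1/n)\big),\qquad\partial_z\psi_l=N_l\big(1+\mathcal O(1/n)\big).\tag{10}$$

For $\beta\in K_{\gamma'}$, Lemma B.3 also shows that $\psi_l\to N_l(z-\bar\theta_l)$ with all derivatives in $(z,\beta)$.

For large $n$, let $\theta_l(\beta)$ be the unique zero of $\psi_l$ in $[-1,1]$. On the line $\beta_2=1$, set $\theta=0=\bar\theta$. By (10) and the implicit function theorem, $\theta\to\bar\theta$ well as $n\to\infty$. In particular, $\|\theta\|\le1$ for large $n$.

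On $K_\gamma$, the derivative $D\bar\theta$ has rank two by Lemma B.2. Its range is orthogonal to $\bar\nu$, because $\sum_lp_l=1$. Let $\tilde\nu(\beta)$ be the projection of $\bar\nu(\beta)$ onto the orthogonal complement of the range of $D\theta(\beta)$. Then $\tilde\nu\to\bar\nu$ uniformly on $K_\gamma$.

Compare the function $\beta'\mapsto\langle\tilde\nu(\beta),\theta(\beta)-\theta(\beta')\rangle$ with the left side of (7). Both vanish at $\beta'=\beta$ together with their gradients, and their difference tends to zero well, uniformly in $\beta$. So the difference is $o(1)\|\beta-\beta'\|^2$, by Taylor's theorem inside $K_{\gamma'}$ and by uniform convergence outside it. With $\nu=\tilde\nu/\|\tilde\nu\|$, we obtain

$$\langle\nu(\beta),\theta(\beta)-\theta(\beta')\rangle\ge c\|\beta-\beta'\|^2,\qquad\|\theta(\beta)-\theta(\beta')\|\le C\|\beta-\beta'\|.$$

Here $c$ and $C$ are the same for all large $n$. Fix $R\ge\max\{10^4,(C^2+2)/(2c)\}$. Expanding $\|\theta(\beta')-\theta(\beta)+R\nu(\beta)\|^2$ gives (4).

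Finally, increase $n$ with $R$ fixed. Part 1 follows from (10) on $[-2R,2R]$. Part 3 follows from Taylor's theorem, since on $[-2R,2R]\times K_\gamma$ we have $\partial_z^2\psi_l\to0$ while $\partial_z\psi_l$ stays bounded away from zero. ∎

## C Proofs of Theorems 3.1 and 3.2

Take the objects of Proposition B.1, which do not depend on $U$. For $\beta\in U$, let $\varrho(\beta)=\operatorname{dist}(\beta,\mathcal S^+\setminus U)\in(0,1]$. Define

$$B=\bigcap_{\beta\in U}\big\{z\in\mathbb R^7:\|z-o(\beta)\|^2\le R^2-\varrho(\beta)^2\big\},\qquad\mu=\frac{(1-\gamma)^2}{2R}.$$

Part (c) of the next lemma is a standard property of strongly convex sets (Vial, 1982).

**Lemma C.1.**

*(a) If $\beta'\in\mathcal S\setminus\overline U$, then $\theta(\beta')$ is interior to $B$. Moreover, $\{\|z\|\le\mu\}\subset B\subset\{\|z\|\le2R\}$.*

*(b) If $\beta\in U$, there are $\omega_l>0$ with $\sum_l\omega_l\psi_l(z_l;\beta)\le-\varrho(\beta)^2/(2R)$ for all $z\in B$.*

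*(c) For each unit vector $y$, the function $\langle\cdot,y\rangle$ has a unique maximizer $z(y)$ on $B$. The map $y\mapsto z(y)$ is $2R$-Lipschitz.*

*(d) If $y$ is a unit vector with $y_l\le1/10$, then $z_l(y)\le-2$.*

*Proof.* We use one elementary fact. If $\|z-o\|^2\le r^2-e$ with $r\le R$ and $e\ge0$, then the ball of radius $e/(2R)$ around $z$ lies in the ball of radius $r$ around $o$.

(a) For $\beta\in U$ and $\beta'\in\mathcal S^+\setminus U$, inequality (4) gives

$$\|\theta(\beta')-o(\beta)\|^2\le R^2-\varrho(\beta)^2-\operatorname{dist}(\beta',U)^2.$$

So $B$ contains the ball of radius $\operatorname{dist}(\beta',U)^2/(2R)$ around $\theta(\beta')$. The choice $\beta'=(0,1)$ gives the first inclusion. The second holds because $B$ has diameter at most $2R$.

(b) For $z\in B$, put $q=z-\theta(\beta)$. The constraint indexed by $\beta$ reads

$$\langle\nu(\beta),q\rangle+\frac{\|q\|^2}{2R}\le-\frac{\varrho(\beta)^2}{2R}.$$

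Take $\omega_l=\nu_l(\beta)/\partial_z\psi_l(\theta_l;\beta)$, and apply (5) with $0<\nu_l\le1$.

(c) For $z,z'\in B$, the parallelogram law and the fact above show that $B$ contains the ball of radius $\|z-z'\|^2/(8R)$ around their midpoint. If $z$ maximizes $\langle\cdot,y\rangle$, it follows that $\langle y,z-z'\rangle\ge\|z-z'\|^2/(4R)$. This gives uniqueness. Adding the inequalities for two unit vectors gives the Lipschitz bound.

(d) Put $e=10^{-3}$. Each ball defining $B$ has its center within $eR$ of $-R\nu_0$, and its radius lies in $[(1-e)R,R]$. So $B$ lies between the balls of radii $(1-2e)R$ and $(1+e)R$ around $-R\nu_0$. The vector $w=z(y)/R+\nu_0$ therefore satisfies $\|w\|\le1+e$ and $\langle w,y\rangle\ge1-2e$. Hence $\|w-y\|^2\le7e<1/100$, and

$$z_l(y)\le R(1/5-1/\sqrt7)\le-2.\qquad∎$$

**Proof of Theorem 3.1.** Let $\sigma(y)=\max_{z\in B}\langle z,y\rangle$, and let $A_0,\dots,A_{n-1}$ be the rows of $A$. Define

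$$f_i(x)=\tfrac12\mathbb 1_{\{i\le1\}}\,\sigma(x\circ x)+\tfrac12\langle A_i,x\circ x\rangle.$$

Then $f(x)=\sigma(x\circ x)$. For $x\ne0$, put $\hat z(x)=z(x\circ x/\|x\circ x\|)$. By Lemma C.1(c),

$$\partial_lf_i(x)=x_l\big(A_{il}+\mathbb 1_{\{i\le1\}}\hat z_l(x)\big).$$

So the problem has type H, with $\Phi_l(x)=2n^{-2}\psi_l(\hat z_l(x);\beta)$. The admissible points are exactly those with nonzero coordinates.

*The function class.* Each $\nabla f_i$ is homogeneous of degree one. On the unit sphere it is bounded and Lipschitz, with constants depending only on $n$ and $R$. This gives a global constant $L$ independent of $U$. Lemma C.1(a) and Euler's identity give

$$\frac{\mu}{\sqrt7}\|x\|^2\le f(x)\le2R\|x\|^2,\qquad\frac{2\mu}{\sqrt7}\|x\|\le\|\nabla f(x)\|\le4R\|x\|.$$

Since $\|\nabla f_i(x)\|\le2n\|x\|$, Assumption 2.2 holds with $D_0=0$ and $D_1=7n^3/\mu^2$.

*Divergence.* Let $\beta\in U$. Lemma C.1(b) gives the first hypothesis of Lemma A.3(b). If $|x_l|\le\|x\|/10$, then $x_l^2/\|x\circ x\|\le\sqrt7/100$. Lemma C.1(d) then gives $\hat z_l(x)\le\theta_l(\beta)-1$, and Proposition B.1(1) gives the second hypothesis.

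*Convergence.* Let $\beta\in\mathcal S\setminus\overline U$, and put

$$Q(x)=\tfrac12\sigma(x\circ x)-\tfrac12\langle\theta(\beta),x\circ x\rangle.$$

Since $\theta(\beta)$ is interior to $B$, we have $Q(x)\ge c\|x\|^2$. Also $\partial_lQ=x_lq_l$ with $q_l=\hat z_l-\theta_l(\beta)$, and Proposition B.1(1) gives $q_l\Phi_l\ge cq_l^2$. Lemma A.3(a) applies. ∎

**Proof of Theorem 3.2.** Define

$$G(x)=\max_{z\in B}\Big(\langle z,x\rangle-\frac\delta2\|z\|^2\Big),\qquad f_i(x)=\mathbb 1_{\{i\le1\}}G(x)+\langle A_i,x\rangle.$$

The function $G$ is convex, and $\nabla G(x)$ is the projection of $x/\delta$ onto $B$. So the problem has type L, with $L=1/\delta$, $D_0=28n^3$, and $\Phi_l(x)=2n^{-2}\psi_l(\partial_lG(x);\beta)$. Since $0$ is interior to $B$, the objective $f=2G$ is coercive, with unique minimizer $0$ and minimum value $0$.

Let $\beta\in U$. By Lemma C.1(b) and Lemma A.2 with small $\xi$, almost surely $\langle\omega,x^{k+1}-x^k\rangle\ge ch_k$ for all large $k$. Hence $\|x_t\|\to\infty$ and $f(x_t)\to\infty$.

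Let $\beta\in\mathcal S\setminus\overline U$. Put $Q(x)=G(x)-\langle\theta(\beta),x\rangle$ and $\bar x=\delta\theta(\beta)$. Since $\theta(\beta)$ is interior to $B$, the function $Q$ is coercive with unique minimizer $\bar x$. Its gradient is bounded, and is bounded away from zero outside each ball around $\bar x$. By Lemma A.2 and Proposition B.1(1), almost surely for large $k$,

$$Q(x^{k+1})\le Q(x^k)-h_k\big(c\|\nabla Q(x^k)\|^2-C\xi-Ch_k\big).$$

Given $r>0$, choose $\xi$ small. Then $Q$ eventually decreases by a fixed multiple of $h_k$ whenever $\|x^k-\bar x\|\ge r$. As $h_k\to0$ and $\sum h_k=\infty$,

$$\limsup_tQ(x_t)\le\max_{\|x-\bar x\|\le r}Q(x).$$

Letting $r\to0$ along a sequence gives $x_t\to\bar x$ almost surely, and $\|\bar x\|\le\delta$. ∎

## D Proof of Theorem 3.3

Let $K=K_+\cup K_-$. For a finitely supported law $\mu$ on $\mathbb R\setminus\{0\}$, let $F_\mu(\beta)$ be the expectation (1) with independent $X_j\sim\mu$.

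**Proposition D.1.** *The positive multiples of the functions $F_\mu$ are dense in $C(K)$.*

*Proof.* On $K$, the ratio $\vartheta=\beta_1/\sqrt{\beta_2}$ is bounded away from 1, and $\beta_2$ is bounded away from 0 and 1. Put $w_j=a_j/\sqrt{b_j}=w_0\vartheta^j$ and $S=\sum_jw_j$. All limits below are uniform on $K$.

Let $\lambda$ be a finitely supported law on $(0,\infty)$, and let $Y_i\sim\lambda$ be independent. For $r>0$, define

$$G_{\lambda,r}=\sum_jw_j\,\mathbb E\Big(1+\frac{v^{(j)}}{b_jr}\Big)^{-1/2},\qquad v^{(j)}=\sum_{i\ne j}b_iY_i.$$

If $\lambda$ is the law of $X_0^2$, conditioning the $j$-th term of (1) on $X_j$ gives

$$F_\mu=\sum_r\big(\mu\{\sqrt r\}-\mu\{-\sqrt r\}\big)G_{\lambda,r}.\tag{11}$$

Let $\mathcal C$ be the closure of the set of finite combinations $\sum_r\alpha_rG_{\lambda,r}$, where each combination uses a single $\lambda$.

Each such combination is a limit of positive multiples of functions $F_\mu$. To see this, start from the symmetric law whose square has law $\lambda$. Mix in mass $\varepsilon|\alpha_r|$ at $\operatorname{sign}(\alpha_r)\sqrt r$ for each $r$. Then divide (11) by $\varepsilon$ and let $\varepsilon\to0$. So it suffices to show $\mathcal C=C(K)$.

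We will enlarge $\lambda$ to $\lambda'=(1-p)\lambda+p\delta_\Lambda$, with $\Lambda\to\infty$. Couple the two laws by *marking* each index independently with probability $p$ and replacing the marked $Y_i$ by $\Lambda$.

*Step 1: multiplication.* Put $E(\beta_2)=\exp(1/\log\beta_2)$. We claim that

$$p\log\Lambda\to\alpha\in[0,\infty)\quad\Longrightarrow\quad G_{\lambda',r}\to E^\alpha G_{\lambda,r}.\tag{12}$$

Since the $w_j$ decay geometrically, it suffices to treat one $j$. Put $j^*=\log\Lambda/\log(1/\beta_2)$ and fix a large $M$. There are three cases.

- No $i\le j^*+M$ is marked. Then $v^{(j)}$ changes by at most $\beta_2^M$. This event is independent of the original $Y_i$, and its probability tends to $E^\alpha$.
- Some $i\le j^*-M$ with $i\ne j$ is marked. Then the new $v^{(j)}$ is at least $(1-\beta_2)\beta_2^{-M}$.
- Neither occurs. This has probability at most $(2M+2)p\to0$.

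Letting $\Lambda\to\infty$ and then $M\to\infty$ proves (12). With $\alpha=1$, we get $E\,\mathcal C\subset\mathcal C$.

*Step 2: addition.* For every $\lambda$, we have $G_{\lambda,r}\to S$ as $r\to\infty$. Hence $\mathcal C+\mathbb RS\subset\mathcal C$.

Now take $p=1/\log^2\Lambda$, and let $h(y)=1-(1+y)^{-1/2}$. We claim that, for each $s>0$,

$$\frac{S-G_{\lambda',\Lambda/s}}p\ \longrightarrow\ P_s:=\sum_jw_j\sum_{i\ne j}h(s\beta_2^{i-j}).\tag{13}$$

The numerator equals $\sum_jw_j\mathbb E\,h(sv^{(j)}/(b_j\Lambda))$, computed under $\lambda'$. The function $h$ is increasing and subadditive, and $h(y)\le\min(1,y)$. Choose $\rho\in(0,1]$ with $\sup_K\vartheta\beta_2^{-\rho}<1$. Removing the unmarked terms from $v^{(j)}$ then changes the numerator by at most

$$C\Lambda^{-\rho}\sum_jw_jb_j^{-\rho}=o(p).$$

For fixed $j$, let $h_i=h(s\beta_2^{i-j})$ and let $\chi_i$ indicate that $i$ is marked. With all indices different from $j$,

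$$\sum_i\chi_ih_i-\sum_{i<i'}\chi_i\chi_{i'}h_{i'}\ \le\ h\Big(\sum_i\chi_is\beta_2^{i-j}\Big)\ \le\ \sum_i\chi_ih_i.$$

The lower bound holds because its left side is at most $h_i$ at the first marked index. So the middle term has expectation $p\sum_ih_i+\mathcal O(p^2(j+1)^2)$. Summing against $w_j$ proves (13).

For this choice of $p$, (12) applies with $\alpha=0$, so passing to $\lambda'$ preserves the old combinations in the limit. Thus $\mathcal C+\mathbb RP_s\subset\mathcal C$.

*Step 3: density.* Let $\mathcal V$ be the span of $S$ and all $P_s$. Alternating Steps 1 and 2 shows that $\mathcal C$ contains every polynomial in $E$ with coefficients in $\mathcal V$. Since $E$ is strictly monotone, the Weierstrass theorem shows that $\mathcal C$ contains all finite sums $\sum_k\phi_k(\beta_2)V_k$ with $\phi_k$ continuous and $V_k\in\mathcal V$.

By compactness and a partition of unity in $\beta_2$, it remains to show that $\mathcal V$ is dense on each slice $K\cap\{\beta_2=q\}$. On this slice $\vartheta$ is a coordinate, $S>0$, and

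$$\frac{P_s}S=\sum_{k\ge1}h(sq^k)+\sum_{k\ge1}\vartheta^kh(sq^{-k}).$$

Suppose a finite signed measure on the slice annihilates $\mathcal V/S$, and let $m_k$ be its moments in $\vartheta$. Then $m_0=0$, $\sum|m_k|<\infty$, and $\sum_{k\ge1}m_kh(sq^{-k})=0$ for all $s>0$. Letting $s\to\infty$ gives $\sum m_k=0$. Therefore

$$0=\sum_{k\ge1}\frac{m_kq^{k/2}}{\sqrt{s+q^k}}=\int_0^\infty\frac{e^{-sy}}{\sqrt{\pi y}}\sum_{k\ge1}m_kq^{k/2}e^{-q^ky}\,dy\qquad(s>0).$$

Uniqueness of the Laplace transform, applied twice, shows that the measure $\sum_km_kq^{k/2}\delta_{q^k}$ is zero. So all moments vanish, and the annihilating measure is zero. The Hahn–Banach theorem gives density on the slice. ∎

**Proof of Theorem 3.3.** By Proposition D.1, some $\mu$ has $F_\mu>0$ on $K_+$ and $F_\mu<0$ on $K_-$. Mix in an atom at $+\sqrt\Lambda$ with mass $p=1/\log^2\Lambda$. By (11) and (12), $F_\mu$ changes by $o(1)$, since the new atom contributes at most $pS$. The mean of $\mu$ tends to $+\infty$. We may thus assume that $\mu$ has positive mean and, after a small perturbation, rational masses.

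Let $u\in\mathbb R^n$ have empirical law $\mu$. For sampling with replacement, $\Phi_\beta(u)=F_\mu(\beta)$. For shuffling, the law of $(X_j)_{j\ge0}$ converges weakly to the product law as $n\to\infty$ through multiples of a common denominator. The ratio in (1) is jointly continuous on the compact space $K\times(\operatorname{supp}\mu)^{\mathbb N}$, so $\Phi_\beta(u)\to F_\mu(\beta)$ uniformly on $K$.

Fix $n$ large enough that $\Phi_\beta(u)$ has the required signs, and rescale $u$ to have sum 1. The problem $f_i(x)=u_ix^2/2$ has type H, with constant $\Phi_1(x)=\Phi_\beta(u)$. On $K_+$, apply Lemma A.3(a) with $Q(x)=x^2/2$. On $K_-$, apply Lemma A.3(b) with $\omega_1=1$; its second hypothesis is vacuous in dimension one. ∎
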